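# Uniqueness of Equilibrium is Undecidable for Three-Player Linear-Gaussian Games with Asymmetric Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Nayyar, Langbort and Başar gave a spectral condition under which a two-player linear-quadratic-Gaussian (LQG) game with strategy-independent beliefs has a unique common information based Markov perfect equilibrium. We ask whether conditions of this kind can be made exact, for games with rational data and pure, square-integrable strategies. For three players, no computable condition can: uniqueness is undecidable already in one stage, with a fixed information structure and fixed dimensions. This holds even if the costs are positive definite, the interaction matrix is nilpotent, and there is exactly one affine equilibrium. The hard games lie on the boundary of the region where a contraction argument applies, and they are not well posed. In contrast, well-posedness (uniqueness with a stability estimate) of one-stage games is decidable for any number of players. It follows that one-stage uniqueness is decidable for two players, although it is coNP-hard. Without strategy independence of beliefs, uniqueness of Nash equilibrium is undecidable for two players with perfect recall and three stages.

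## 1. Introduction

In an LQG game with asymmetric information, each controller acts on its own measurements of a Gaussian state and minimizes its own quadratic cost. In a one-stage game, the affine equilibria are found by solving linear equations. To use such an equilibrium as a prediction, one also wants to know that there are no others.

For two controllers whose common beliefs do not depend on their strategies, Gupta, Nayyar, Langbort and Başar [1] reduce the computation of *common information based Markov perfect equilibria* to a sequence of one-stage games. If a certain matrix has spectral radius less than one at every stage (Assumptions 3 and 4 of [1]), the equilibrium exists and is unique. If the linear equations are merely nonsingular (Assumption 5 of [1]), they obtain existence and make no claim of uniqueness. They also suggest extending the approach to more controllers.

One would like to close the gap between these two results by a checkable condition that is necessary and sufficient for uniqueness. This paper shows that this can be done for two controllers and cannot be done for three.

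### 1.1. Previous Work

Radner [2] proved that the optimal strategies of static Gaussian teams with strictly convex quadratic cost are unique and affine. Başar obtained sufficient conditions of contraction type for games with two [3] and with several [4] players. Ui [5] gave a sufficient condition based on monotonicity.

Miyashita and Ui [6] study uniqueness across all information structures at once. They give a sufficient condition in terms of the numerical range and a necessary one in terms of eigenvalues, and the two agree for symmetric interactions. For a given Gaussian information structure, generic uniqueness among affine strategies is proved in [7, 8]. Section 3.1 of [8] raises the question of when the affine equilibrium is also unique among all strategies.

Uniqueness of equilibrium in finite games is coNP-hard [9], but decidable. Undecidable problems in control are surveyed in [10]. We know of no earlier undecidability result for uniqueness in one-stage LQG games.

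Our proofs borrow three ideas. First, a Diophantine equation $P=0$ can be encoded by the operator $P(x_1\partial_1,\dots,x_k\partial_k)$; see [11, 12]. That encoding uses derivatives and variable coefficients, whereas a game offers only constant matrices and conditional expectations. Second, three orthogonal projections can generate a full operator algebra [13]. Lemma 4.3 is an explicit statement in this spirit. Third, our positive result follows the pattern of the HVZ theorem for many-body Schrödinger operators [14, Section XIII.5], with coalitions in place of clusters of particles.

### 1.2. Contributions of this Paper

Strategies are pure and square-integrable throughout, and decision problems have rational inputs.

From an integer polynomial $P$, we construct a one-stage game with three controllers. The dimension of its space of equilibria is the number of zeros of $P$ in positive integers. Hence uniqueness is undecidable. These games satisfy the direct three-controller analogues of both Assumption 3 and Assumption 5 of [1].

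We then locate the source of the difficulty. A one-stage game is well posed if and only if it has a unique equilibrium and so do the subgames of certain coalitions that share information. This property is decidable for any number of controllers. So is uniqueness itself, if whatever two controllers know is known to all.

For two controllers, this gives an exact uniqueness test under Assumptions 1, 2 and 5 of [1]. We also show that uniqueness of Nash equilibrium in the dynamic two-controller model of [1] is undecidable when only Assumption 1 is imposed.

### 1.3. Notation

We write $[N]=\{1,\dots,N\}$. The transpose or adjoint of $A$ is $A^*$. The Euclidean norm is $|\cdot|$, and $|u|_Q^2=u^*Qu$. Mean-square norms and operator norms are written $\|\cdot\|$. For a matrix $C$ and an operator $E$ on scalar functions, $C\otimes E$ applies $E$ to each component of a vector function and then multiplies by $C$. Assumptions and sections of [1] are numbered as in its arXiv version.

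### 1.4. Outline of the Paper

Section 2 formulates the one-stage game, and Section 3 states the results for it. Section 4 constructs the hard games. Section 5 treats dynamic games with two controllers. Sections 6 and 7 discuss limitations and open questions. The longer proofs are in the appendices.

## 2. Problem Formulation

Let $X,Y^1,\dots,Y^N$ be jointly Gaussian vectors with zero mean. Controller $i$ observes $Y^i$ and chooses $U^i=g^i(Y^i)\in\mathbb R^{m_i}$, where $g^i$ is Borel and $\mathbb E|U^i|^2<\infty$. Strategies that agree almost surely are identified.

Controller $i$ minimizes the expectation of a quadratic function $c^i(X,U)$ that is strictly convex in $U^i$. Completing the square gives

$$c^i=\Big|U^i-\sum_{j\ne i}K_{ij}U^j-L_iX-l_i\Big|_{Q_i}^2+(\text{terms without }U^i),\qquad Q_i\succ0 .$$

We set $K_{ii}=0$ and call $K=[K_{ij}]$ the *interaction matrix*. The game is *rational* if all covariances and cost coefficients are rational.

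For $N=2$, this model contains the auxiliary game **AG1** of [1], after centering. Assumption 3 of [1] says that $K_{12}K_{21}$ has spectral radius less than one. Equivalently, $K$ has spectral radius less than one.

### 2.1. The Best Response Operator

Let $\mathcal G$ be the Hilbert space of strategy profiles, and let $E_i=\mathbb E[\,\cdot\mid Y^i]$. Define

$$(Bg)^i=\sum_{j\neq i}K_{ij}E_ig^j,\qquad b^i=E_i[L_iX+l_i].$$

The best response of Controller $i$ to $g$ is $(Bg+b)^i$. Switching to it lowers that controller's expected cost by

$$\mathbb E\,\big|(g-Bg-b)^i\big|_{Q_i}^2. \tag{2.1}$$

The Nash equilibria are therefore the solutions of $(I-B)g=b$. A profile is an *$\epsilon$-equilibrium* if (2.1) is at most $\epsilon$ for every $i$.

**Definition 2.1.** The game is *regular* if it has exactly one affine equilibrium. It is *well posed* if there is a $\kappa$ such that $\|g\|\le\kappa\|(I-B)g\|$ for all $g\in\mathcal G$.

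For $N=2$, regularity is Assumption 5 of [1].

### 2.2. Polynomial Representation of Strategies

Let $\mathcal H$ be the span of the components of $X,Y^1,\dots,Y^N$, with the covariance inner product. Let $\mathcal H_i$ be the span of the components of $Y^i$, and let $\Pi_i$ be the orthogonal projection onto $\mathcal H_i$. Fix an orthonormal basis $(\xi_j)$ of $\mathcal H$. We use the following standard facts [15, Chapters 2–4].

The Hermite products $\prod_j\mathrm{He}_{\alpha_j}(\xi_j)$ form an orthogonal basis of the space $L^2(\mathcal H)$ of square-integrable functions of $\xi$. Their squared norms are $\alpha!=\prod_j\alpha_j!$. We identify each such product with the formal monomial $x^\alpha$. Then $L^2(\mathcal H)$ is the orthogonal sum of the finite-dimensional spaces of homogeneous polynomials of degrees $0,1,2,\dots$. Products of polynomials below are always formal products.

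For a square matrix $R$, let $\Gamma(R)p(x)=p(R^*x)$. This substitution preserves degrees and products. Moreover,

$$\Gamma(R)\Gamma(R')=\Gamma(RR'),\qquad \|\Gamma(R)|_{\text{degree }n}\|=\|R\|^n,\qquad E_i=\Gamma(\Pi_i). \tag{2.2}$$

The last identity holds for conditioning on any subspace of $\mathcal H$.

Let $\mathcal G_n$ be the space of profiles that are homogeneous of degree $n$. The affine profiles form $\mathcal G_0\oplus\mathcal G_1$.

**Lemma 2.2.**

1. *The game is regular if and only if $I-B$ is injective on $\mathcal G_0$ and $\mathcal G_1$. It has a unique equilibrium if and only if $I-B$ is injective on every $\mathcal G_n$.*
2. *A well-posed game has a unique equilibrium, and all $\epsilon$-equilibria lie within $O(\sqrt\epsilon)$ of it. If a game is not well posed and $g^\star$ is an equilibrium, then for every $\epsilon>0$ there is an $\epsilon$-equilibrium at distance one from $g^\star$.*

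*Proof.* By (2.2), $B$ preserves each finite-dimensional summand of $\mathcal G=\bigoplus_n\mathcal G_n$. Also $b\in\mathcal G_0\oplus\mathcal G_1$. This gives Part 1. For Part 2, evaluate (2.1) at $g^\star+g$, where the residual is $(I-B)g$. ∎

For a rational game, the matrix of $B$ on any given $\mathcal G_n$ can be computed exactly, with real algebraic entries.

## 3. Main Results

### 3.1. Undecidability of Uniqueness

A *positive zero* of a polynomial is a zero whose coordinates are all positive integers.

**Theorem 3.1.** *Given $k,e\ge1$ and $P\in\mathbb Z[n_1,\dots,n_k]$ of degree at most $e$, one can compute a rational game $\mathbf G(P)$ with three controllers and the following properties.*

1. *The state $X=(X_0,X_1,X_2)$ is standard Gaussian, and*
$$Y^1=(X_0,X_1),\qquad Y^2=(X_0,X_2),\qquad Y^3=X+W, \tag{3.1}$$
*where $W$ is an independent nondegenerate Gaussian vector. The law of $(X,W)$ and the action dimensions depend only on $(k,e)$. Each cost is a positive definite quadratic form in $(X,U)$.*
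2. *The matrix $K$ is nilpotent. The game is regular, and its affine equilibrium is zero. Simultaneous best response iteration reaches zero in finitely many steps from every affine profile.*
3. *$\sup_n\|B^n\|<\infty$.*
4. *The equilibria form the closed linear span of the homogeneous equilibria. The dimension of the space of equilibria in $\mathcal G_n$ is the number of positive zeros of $P$ with $n_1+\dots+n_k=n-2$.*

The proof occupies Section 4. The game $\mathbf G(P)$ has one decision time and no information common to all three controllers. Its common information based Markov perfect equilibria are therefore exactly its Nash equilibria.

**Corollary 3.2.** *There is a computable sequence of games $\mathbf G_1,\mathbf G_2,\dots$ with Properties 1–3, all with the same information structure and action spaces, such that $\mathbf G_a$ has a unique equilibrium if and only if the $a$-th Turing machine does not halt. Consequently:*

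1. *Uniqueness for rational games with three controllers is undecidable. It is $\Pi^0_1$-complete, that is, many-one equivalent to the complement of the halting problem.*
2. *Every recursively enumerable sufficient condition for uniqueness fails for some $\mathbf G_a$ that has a unique equilibrium.*
3. *No computable function of $a$ bounds the least degree of a nonzero homogeneous equilibrium of $\mathbf G_a$, over those $a$ for which one exists.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [16], there is an integer polynomial $P(a,n_1,\dots,n_k)$ such that $P(a,\cdot)$ has a positive zero exactly when the $a$-th machine halts. Take $\mathbf G_a=\mathbf G(P(a,\cdot))$, with $e$ the degree of $P$.

By Lemma 2.2, failure of uniqueness in any rational game is certified by a degree $n$ on which $I-B$ is singular. So uniqueness is in $\Pi_1^0$, and Part 1 follows. If Part 2 or Part 3 were false, the non-halting machines could be enumerated. ∎

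### 3.2. Decidability of Well-Posedness

For $v\in\mathcal H$, let $S(v)=\{i:v\in\mathcal H_i\}$ be the set of controllers that know $v$. A *cluster* is a nonempty set of the form $S(v)$. In particular, $[N]=S(0)$ is a cluster.

The *subgame* of $S\subseteq[N]$ is obtained by fixing the actions of all controllers outside $S$ at zero. Its best response operator is denoted by $B_S$.

**Theorem 3.3.** *A game is well posed if and only if the subgame of every cluster has a unique equilibrium. Given a rational game with any number of controllers, an algorithm returns either a cluster for which this fails or a valid constant $\kappa$.*

*Proof.* See Appendix A. ∎

**Corollary 3.4.** *If $\mathcal H_i\cap\mathcal H_j=\bigcap_{l}\mathcal H_l$ for all $i\ne j$, then uniqueness is equivalent to well-posedness. Uniqueness is therefore decidable for such rational games, including all those with two controllers. For two controllers it is coNP-hard, even for regular games with scalar actions.*

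*Proof.* Under the hypothesis, every cluster other than $[N]$ is a singleton, for which $B_S=0$. Now apply Theorem 3.3.

For hardness, we use the NP-complete problem of exact cover by three-element sets [17]. Let $C_1,\dots,C_d\subset[q]$ be an instance, with $q\ge6$. Assign the first $q$ primes to the elements of $[q]$. Let $a$ be the product of these primes, and let $a_j$ be the product of those assigned to $C_j$.

Let $Y^1,Y^2$ be standard Gaussian in $\mathbb R^d$ with cross-covariance $\operatorname{diag}(1/a_j)$. Take the costs $(U^1-aU^2)^2$ and $(U^2-aU^1)^2$. The equilibria correspond to the solutions of $g^1=a^2E_1E_2g^1$. By (2.2), $E_1E_2$ multiplies the Hermite product of $Y^1$ with index $\alpha$ by $\prod_ja_j^{-2\alpha_j}$.

So a nonzero equilibrium exists if and only if $a=\prod_ja_j^{\alpha_j}$ for some $\alpha$. Since $a$ is squarefree, this says that $\alpha$ is the indicator of an exact cover. Such an $\alpha$ has degree $q/3\ge2$, so the game is always regular. ∎

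## 4. A Game that Encodes a Diophantine Equation

The construction has four steps.

1. We express $P=0$ by linear substitutions in unknown polynomials.
2. We realize these substitutions as products of conditional expectations.
3. We combine the equations into one fixed point equation.
4. We choose costs whose equilibria are these fixed points.

### 4.1. A System of Substitution Equations

Consider polynomials in the $d=k+2$ variables $x_1,\dots,x_k,y,z$, and the following substitutions:

- $\mathsf D_y$ replaces $y$ by $2y$;
- $\mathsf D_z$ replaces $z$ by $2z$;
- $\mathsf J_j$ replaces both $x_j$ and $y$ by $x_j+y$.

Each is $\Gamma(R)$ for an integer matrix $R$. The next lemma shows that these substitutions can compute the operator $x_j\partial_j$, with uniquely determined auxiliary unknowns.

**Lemma 4.1.** *For a given polynomial $p$, the equations*

$$\mathsf D_yp=p,\qquad \mathsf D_yq=q,\qquad \mathsf D_yu=2u, \tag{4.1}$$

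$$\mathsf J_jp-u=(\mathsf D_y-2)s,\qquad \mathsf J_js=0,\qquad \mathsf J_j(q-u)=0 \tag{4.2}$$

*have a polynomial solution $(q,u,s)$ if and only if $p$ is independent of $y$ and divisible by $x_j$. The solution is then unique, and $q=x_j\partial_jp$. If $p$ is homogeneous, in all variables or in $z$ alone, then so are $q,u,s$, with the same degree.*

*Proof.* Equations (4.1) say that $p$ and $q$ are independent of $y$, and that $u$ is $y$ times a polynomial independent of $y$. Taylor's formula then gives $\mathsf J_jp=\sum_{m\ge0}y^m\partial_j^mp/m!$.

The operator $\mathsf D_y-2$ multiplies $y^m$ by $2^m-2$, which vanishes only for $m=1$. So the first equation of (4.2) is equivalent to

$$u=y\,\partial_jp,\qquad s=-p+y\,t+\sum_{m\ge2}\frac{y^m\partial_j^mp}{m!\,(2^m-2)},$$

where $t$ is any polynomial independent of $y$.

A polynomial is annihilated by $\mathsf J_j$ exactly when it vanishes on the hyperplane $y=x_j$. The second equation therefore reads

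$$x_jt=p-\sum_{m\ge2}\frac{x_j^m\partial_j^mp}{m!\,(2^m-2)} .$$

It is solvable exactly when $x_j$ divides $p$, and it then determines $t$. The third equation says that $q=u|_{y=x_j}=x_j\partial_jp$. The claims about degrees follow from these formulas. ∎

Write $P(n)=\sum_{|\beta|\le e}c_\beta n^\beta$, where $|\beta|=\sum_j\beta_j$. Introduce an unknown polynomial $p_\beta$ for each $|\beta|\le e$.

For each $\beta\ne0$, let $j$ be the first index with $\beta_j>0$, and obtain $\beta'$ by lowering $\beta_j$ by one. Impose (4.1)–(4.2) on $(p,q)=(p_{\beta'},p_\beta)$, with new unknowns $u_\beta,s_\beta$. Finally, impose $\sum_\beta c_\beta p_\beta=0$.

Collect all the unknowns in a vector $f$ of length $\mu$. Let $r=k+3$, and let $R_1,\dots,R_r$ be the matrices of the substitutions $\mathrm{id},\mathsf D_z,\mathsf D_y,\mathsf J_1,\dots,\mathsf J_k$, in this order. The system has the form

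$$\sum_{l=1}^r\big(C_l\otimes\Gamma(R_l)\big)f=0, \tag{4.3}$$

where the $C_l$ are integer matrices whose size depends only on $(k,e)$.

**Lemma 4.2.** *Let $\mathcal V_n$ be the space of solutions of (4.3) that are homogeneous of degree $n$ and satisfy $\mathsf D_zf=4f$. Then $\dim\mathcal V_n$ is the number of positive zeros of $P$ with coordinate sum $n-2$.*

*Proof.* Since $e\ge1$, Lemma 4.1 is applied to $p_0$ for every $j$. Hence $p_0$ must be independent of $y$ and divisible by $x_1\cdots x_k$. The operators $x_j\partial_j$ preserve these properties. So each such $p_0$ determines all the other unknowns uniquely, and $p_\beta=\prod_j(x_j\partial_j)^{\beta_j}p_0$.

The two degree requirements hold for $f$ exactly when they hold for $p_0$. They say that $p_0=\sum_\alpha a_\alpha z^2x^\alpha$, where $\alpha$ ranges over positive integer vectors with sum $n-2$. The final equation becomes $a_\alpha P(\alpha)=0$ for every $\alpha$. ∎

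### 4.2. The Information Structure

Under (3.1), let $E_0=\mathbb E[\,\cdot\mid X_0]$. Then $E_0=E_1E_2=E_2E_1$.

For a word $w=i_1\cdots i_\ell$, put $E_w=E_{i_1}\cdots E_{i_\ell}$. Call $w$ *closed* if it begins and ends with $0$, and letters from $\{0,1,2\}$ alternate with the letter $3$. The one-letter word $0$ is closed. Products and adjoints of operators of closed words are again operators of closed words.

**Lemma 4.3.** *Given integer $d\times d$ matrices $R_1,\dots,R_r$, one can compute a rational information structure (3.1) with $X_0\in\mathbb R^d$, and a rational $\delta\in(0,1)$, with the following property. For $l=1,\dots,r$, the operator*

$$\Omega_l=(E_0E_3)^{r-l}\,E_0\,(E_3E_1)^l\,E_3E_2E_3E_0$$

*acts as $\delta^n\Gamma(R_l)$ on functions of $X_0$ that are homogeneous of degree $n$. The same statement holds with $Y^2=X$ in place of $Y^2=(X_0,X_2)$.*

*Proof.* See Appendix B. ∎

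We apply this lemma to the matrices in (4.3), identifying $x_1,\dots,x_k,y,z$ with the coordinates of $X_0$. Each $\Omega_l$ is the operator of a closed word, so $\|\Omega_l\|\le1$. The factor $\delta^n$ is the same for all $l$, and it cancels from (4.3) in each degree.

### 4.3. A Fixed Point Equation

**Lemma 4.4.** *One can compute a finite list of closed words $w_\nu$, depending only on $k$, and rational $\mu\times\mu$ matrices $\Phi_\nu$, such that $\Phi=\sum_\nu\Phi_\nu\otimes E_{w_\nu}$ has the following properties.*

1. *$\|\Phi\|\le1$.*
2. *$\Phi$ vanishes in degrees $0$ and $1$.*
3. *The fixed points of $\Phi$ of degree $n$ are the elements of $\mathcal V_n$, viewed as functions of $X_0$.*

*This holds for both information structures of Lemma 4.3.*

*Proof.* See Appendix C. ∎

### 4.4. Cost Functions and Proof of Theorem 3.1

In each $w_\nu$, replace every letter $0$ by the pair $12$. Any alternating string $1212\cdots$ of length at least two represents $E_0$. By lengthening the first such string, we bring all the words to the same even length $\ell$, without changing their operators.

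Write the resulting word as $i(\nu,1)\cdots i(\nu,\ell)$. It begins with $1$ and ends with $2$, and adjacent letters differ.

The actions consist of blocks in $\mathbb R^\mu$. Controller 1 owns a block $f$. For each $\nu$ and $2\le s\le\ell$, Controller $i(\nu,s)$ owns a block $h_{\nu,s}$. Each block has a target:

| Block | Owner | Target |
|---|---|---|
| $f$ | $1$ | $\sum_\nu\Phi_\nu h_{\nu,2}$ |
| $h_{\nu,s}$, $2\le s<\ell$ | $i(\nu,s)$ | $h_{\nu,s+1}$ |
| $h_{\nu,\ell}$ | $2$ | $f$ |

The target of a block involves only blocks of other controllers. Define

$$c^i=\sum_{\text{blocks owned by }i}|\text{block}-\text{target}|^2+\sum_{j\ne i}|U^j|^2+|X|^2. \tag{4.4}$$

This is the game $\mathbf G(P)$.

*Property 1.* If $c^i=0$, then $X$ and the other controllers' actions vanish, and hence so does $U^i$. So $c^i$ is positive definite. The coefficients of $P$ enter only through the matrices $\Phi_\nu$.

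*Property 4.* Here $b=0$, and $B$ replaces each block by its owner's conditional expectation of its target. Thus $Bg=g$ is equivalent to

$$h_{\nu,s}=E_{i(\nu,s)}\cdots E_{i(\nu,\ell)}f\quad\text{for all }\nu,s,\qquad f=\Phi f .$$

Every fixed point of $\Phi$ is a function of $X_0$, so it is admissible for Controller 1. Since $B$ preserves degrees, Lemmas 4.2 and 4.4 give Property 4.

*Properties 2 and 3.* Call $f$ layer $1$, and call $(h_{\nu,s})_\nu$ layer $s$. The operator $B$ sends profiles supported on layer $s$ to profiles supported on layer $s-1$, modulo $\ell$. On layer $1$, $B^\ell$ acts as $\Phi$.

Hence, for $n\ge\ell$, the restriction of $B^n$ to any layer has the form $B^{a}\Phi^{j}B^{a'}$ with $0\le a,a'<\ell$. Since $\|\Phi\|\le1$, Property 3 follows.

For $n=2\ell$ we have $j\ge1$, so $B^{2\ell}=0$ on $\mathcal G_0\oplus\mathcal G_1$. The restriction of $B$ to $\mathcal G_0$ is $K$. Together with Lemma 2.2, this gives Property 2. ∎

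## 5. Dynamic Games with Two Controllers

We now return to the dynamic game **G1** of [1]. Its state and measurement equations are linear, and its primitive random variables are Gaussian. Assumption 1 of [1] says that common information grows, and that both common and private information are updated by coordinate projections. Assumption 2 says that the law of the state and private information, given the common information, does not depend on the strategies. As in the example in Section 4.4 of [1], we allow degenerate noise.

### 5.1. Games with Strategy-Independent Beliefs

Suppose that an LQG game satisfies Assumptions 1 and 2, and that Assumption 5 holds at each step of the backward induction. Then [1, Section 4.3] produces an affine common information based Markov perfect equilibrium.

The one-stage game at time $t$ has a Gaussian prior with mean $m$ and a covariance that does not depend on $m$. Its costs are quadratic functions of $m$, the state, the private information and the actions. After centering, its operator $B_t$ does not depend on $m$. We require the strategies in each one-stage game to be square-integrable under its prior, and we identify them up to null sets.

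**Proposition 5.1.** *Under these hypotheses, the common information based Markov perfect equilibrium is unique if and only if every $I-B_t$ is injective. This is decidable from the matrices of the one-stage games, when they are rational.*

*Proof.* By [1, Section 3], these equilibria are obtained by solving the one-stage games backward in time. If every $I-B_t$ is injective, uniqueness follows by backward induction.

Otherwise, take $h\ne0$ with $B_th=h$. By regularity, $h$ is orthogonal to all affine functions. For every $m$, add $h$, evaluated at the centered private information, to the affine equilibrium at time $t$. The result is again an equilibrium of that one-stage game.

In each expected cost, the terms linear in $h$ vanish by orthogonality. The term quadratic in $h$ does not depend on $m$. So the value functions at time $t$ change by constants, and the earlier one-stage games keep their equilibria. This gives a second common information based Markov perfect equilibrium.

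Decidability follows from Corollary 3.4. ∎

### 5.2. Games not Satisfying Assumption 2

**Theorem 5.2.** *Consider rational games **G1** with two controllers, three decision times and nonnegative quadratic costs. It is undecidable whether such a game has a unique Nash equilibrium with finite costs, where equilibria with almost surely equal actions are identified. This holds in fixed dimensions, even if Assumption 1 holds, both controllers have perfect recall, and no measurement depends on any action.*

*Proof.* Use the second information structure of Lemma 4.3, in which $E_2=\mathbb E[\,\cdot\mid X]$. The state consists of $(X,W)$ and all past actions. Controller 1 measures $X_0$, $X_1$ and $X_2$ at times $1$, $2$ and $3$, respectively. Controller 2 measures $X+W$ at time $1$ and $X$ at time $2$, and is idle at time $3$. Each controller remembers its own measurements and actions, and nothing is communicated. Thus Assumption 1 holds.

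Label the three decisions of Controller 1 by $0,1,2$, and the two decisions of Controller 2 by $3,4$. The associated conditional expectations are $E_0,E_1,E_2,E_3$ and $E_4=I$.

Take the closed words of Lemma 4.4. Append the letter $4$ to each, and then append copies of $04$ until all have the same length. Their operators are unchanged, and their letters alternate between the two controllers.

Define blocks and targets as in Section 4.4, with $f$ chosen at decision $0$ and $h_{\nu,s}$ at decision $i(\nu,s)$. Every target involves only the other controller's actions. Use (4.4) as the terminal cost, with $U^i$ denoting all actions of Controller $i$, and let the running costs be zero. Finite costs are then equivalent to square-integrable actions.

A controller's past actions are functions of its own past measurements, so they carry no further information. A deviation also leaves the other controller's actions unchanged as functions of $(X,W)$. The unique best response therefore sets each block equal to the conditional expectation of its target at the corresponding decision.

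As in Section 4.4, the equilibria correspond to the fixed points of $\Phi$. A nonzero one exists exactly when $P$ has a positive zero. The proof of Corollary 3.2 now applies. ∎

## 6. Discussion

The games $\mathbf G(P)$ come arbitrarily close to satisfying a contraction condition. By Property 3, $B$ is nonexpansive in the equivalent norm $\sup_{n\ge0}\|B^ng\|$. Replacing $K$ by $\theta K$, for any $0<\theta<1$, makes the best response map a contraction in this norm and the equilibrium unique. At $\theta=1$, uniqueness is undecidable.

These games are degenerate, and Theorem 3.3 shows that some degeneracy is unavoidable. Controllers 1 and 2 both know $X_0$, while Controller 3 does not. The set $\{1,2\}$ is therefore a cluster, although $X_0$ is not common information. The coefficient of the word $0$ in $\Phi$ is the identity (see Appendix C). In the subgame of $\{1,2\}$, the equation $f=\Phi f$ thus becomes $f=E_0f$, which has infinitely many solutions. So no $\mathbf G(P)$ is well posed. What cannot be decided is whether Controller 3 removes all of this multiplicity.

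With two controllers, anything known to both can be conditioned on, as the common information approach of [1] does. With three, information can be shared without being common to all, and this is what the construction uses.

## 7. Conclusion and Future Work

Under Assumptions 1, 2 and 5 of [1], the spectral condition for uniqueness with two controllers can be replaced by an exact, decidable test. For three controllers no such test exists, even in one stage. One can still decide, for any number of controllers, whether a one-stage game is well posed.

The fixed dimensions in Corollary 3.2 are very large, and we have not tried to reduce them. We do not know whether uniqueness is decidable for three controllers with scalar actions and vector measurements. The complexity of deciding well-posedness also remains open, beyond the coNP lower bound.

## Appendix A. Proof of Theorem 3.3

By Lemma 2.2, the subgame of $S$ has a unique equilibrium exactly when $I-B_S$ is injective.

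*Step 1: Necessity.* Suppose that $B_Sg=g\ne0$ for a cluster $S$. If $S=[N]$, the game is not well posed. Otherwise, write $S=S(v)$ with $|v|=1$, and take $g$ homogeneous of some degree $m$.

For any vector $w$ and any homogeneous polynomial $p$ of degree $m$,

$$|w|^{2n}\,n!\,\|p\|^2\le\|(w\cdot x)^np\|^2\le|w|^{2n}\,\frac{(n+m)!}{m!}\,\|p\|^2. \tag{A.1}$$

To see this, rotate $w$ onto the first axis and use $\|x_1^nx^\alpha\|^2=\alpha!\,(\alpha_1+n)!/\alpha_1!$.

Define $g_n^i=(v\cdot x)^ng^i$ for $i\in S$, and $g_n^i=0$ otherwise. By (2.2),

$$E_ig_n^j=(\Pi_iv\cdot x)^n\,E_ig^j\qquad(j\in S).$$

For $i\in S$ we have $\Pi_iv=v$. So $g_n$ is admissible, and $((I-B)g_n)^i=0$ for these $i$. For the remaining indices, $\rho=\max_{i\notin S}|\Pi_iv|$ is less than one. By (A.1), there is a constant $C$ with

$$\frac{\|(I-B)g_n\|}{\|g_n\|}\le C\rho^n\binom{n+m}{m}^{1/2}\longrightarrow0 .$$

Hence the game is not well posed.

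It remains to describe the algorithm, whose termination also proves sufficiency. The argument applies to arbitrary real data, and every step is effective for real algebraic data. We use induction on $N$. For $N=1$, take $\kappa=1$.

*Step 2: Reduction to smaller coalitions.* Let $\mathcal H_c=\bigcap_i\mathcal H_i$. Under the decomposition $L^2(\mathcal H)=L^2(\mathcal H_c)\otimes L^2(\mathcal H_c^\perp)$, every $E_i$ acts as the identity on the first factor. Removing this factor does not change the clusters, the injectivity of any $I-B_S$, or the valid constants $\kappa$. So assume that $\mathcal H_c=\{0\}$.

A nonempty set $S$ is a cluster exactly when $\bigcap_{i\in S}\mathcal H_i\not\subseteq\mathcal H_j$ for every $j\notin S$. This is because a real vector space is not a finite union of proper subspaces. We can therefore list the clusters $S_1,\dots,S_q$ other than $[N]$. Put $S_0=\emptyset$.

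For all but finitely many real $t$, we have $S(v)\cap S(w)=S(v+tw)$. Hence a cluster of the subgame of $S_l$ is also a cluster of the whole game. Run the algorithm on each of these subgames. If it returns a cluster, return that cluster. Otherwise we have a constant $\kappa_0\ge1$ that is valid for all of them.

*Step 3: High degrees.* Extend $B_S$ to all square-integrable functions with values in $\prod_i\mathbb R^{m_i}$ by

$$B_S=\sum_{i,j\in S}\widehat K_{ij}\otimes E_iE_j ,$$

where $\widehat K_{ij}$ keeps only the $(i,j)$ block of $K$. This extension vanishes on the orthogonal complement of the profiles of the subgame. Put $A=I-B$ and $A_l=I-B_{S_l}$. Each $A_l$ preserves the finite-dimensional homogeneous spaces and is bounded below by $1/\kappa_0$. So it is invertible, with $\|A_l^{-1}\|\le\kappa_0$.

Consider the ordered product

$$\Theta=\prod_{l=0}^q\big(I-A_l^{-1}A\big)=\prod_{l=0}^qA_l^{-1}(B-B_{S_l}). \tag{A.2}$$

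Expanding the first product gives $\Theta=I-\Lambda A$, with a computable bound on $\|\Lambda\|$.

Choose a rational $\tau>0$ with $\tau\|A_l\|^2\le1$ for all $l$. Then

$$A_l^{-1}=\tau\sum_{j\ge0}(I-\tau A_l^*A_l)^jA_l^*,\qquad \|I-\tau A_l^*A_l\|\le1-\tau/\kappa_0^2 .$$

Truncate these series in the second product of (A.2). This computes a finite sum $\Theta'=\sum_wC_w\otimes E_w$ with $\|\Theta-\Theta'\|\le1/4$. Every term of $B-B_{S_l}$ contains a factor $E_i$ with $i\notin S_l$. Hence every word $w$ in the sum contains, for each $l$, a letter outside $S_l$.

Let $\Pi_w$ be the product of the projections $\Pi_i$ along such a word. We claim that $\|\Pi_w\|<1$. If not, then $|\Pi_wv|=|v|$ for some $v\ne0$, since $\mathcal H$ is finite-dimensional. An orthogonal projection that preserves the norm of a vector fixes it, so every letter of $w$ belongs to $S(v)$. Since $\mathcal H_c=\{0\}$, the set $S(v)$ is one of $S_0,\dots,S_q$. This is a contradiction.

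By (2.2), the norm of $\Theta'$ in degree $n$ is at most $\sum_w\|C_w\|\,\|\Pi_w\|^n$. Compute $n_0$ such that this is at most $1/4$ for all $n\ge n_0$. For such $n$ and $g\in\mathcal G_n$, the identity $g=\Theta g+\Lambda Ag$ gives

$$\|g\|\le2\|\Lambda\|\,\|Ag\|. \tag{A.3}$$

*Step 4: Low degrees.* Test $I-B$ on each $\mathcal G_n$ with $n<n_0$. If one of these matrices is singular, return the cluster $[N]$. Otherwise, bound the norms of their inverses. These bounds and (A.3) give $\kappa$. ∎

## Appendix B. Proof of Lemma 4.3

Split $X$ into $r+2$ blocks of dimension $d$, indexed by $0,1,\dots,r,\infty$. Let $X_0$ be block $0$, let $X_1$ consist of blocks $1,\dots,r$, and let $X_2$ be block $\infty$. On the span of the components of $X$, the operators $E_0,E_1,E_2$ act as coordinate projections $\Pi_0,\Pi_1,\Pi_2$.

Let $T$ be the tridiagonal matrix indexed by $0,\dots,r$, with diagonal $(1,2,\dots,2)$ and with ones next to the diagonal. It is positive definite, since $T=LL^*$ for the lower bidiagonal matrix $L$ of ones. Put

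$$M=\begin{bmatrix}T\otimes I_d&F\\F^*&\lambda I_d\end{bmatrix},\qquad F=\begin{bmatrix}F_0\\\vdots\\F_r\end{bmatrix},\qquad F_0=I_d,$$

where $F_1,\dots,F_r$ and $\lambda$ are still to be chosen. Note that $\Pi_0M\Pi_0=\Pi_0$.

For $0\le m\le r$, the $(m,0)$ block of $M\Pi_2M$ is $\theta_mI_d+F_m$. Here $\theta_m=T_{m0}$ if $Y^2=(X_0,X_2)$, and $\theta_m=(T^2)_{m0}$ if $Y^2=X$. Since $(T^l)_{0m}=0$ for $m>l$, the $(0,0)$ block of $\Pi_0(M\Pi_1)^lM\Pi_2M\Pi_0$ is

$$\sum_{m=0}^l(T^l)_{0m}\,(\theta_mI_d+F_m). \tag{B.1}$$

We have $(T^l)_{0l}=1$. So we can choose integer matrices $F_1,\dots,F_r$ successively, making (B.1) equal to $R_l$ for each $l$.

Expression (B.1) does not involve $\lambda$. By the Schur complement criterion, $M\succ0$ for a large integer $\lambda$. Choose a rational $\varepsilon\in(0,1)$ with $\varepsilon M\prec I$, and set

$$\operatorname{Cov}(W)=(\varepsilon M)^{-1}-I\succ0 .$$

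Then $\mathbb E[X\mid Y^3]=\varepsilon MY^3$ and $\mathbb E[Y^3\mid X]=X$. Consequently $\Pi_i\Pi_3\Pi_j=\varepsilon\,\Pi_iM\Pi_j$ for $i,j\in\{0,1,2\}$.

The operator $\Omega_l$ contains exactly $r+2$ factors $E_3$. Its product of projections is therefore $\varepsilon^{r+2}R_l$ on the span of $X_0$, and zero on the orthogonal complement. By (2.2), the lemma holds with $\delta=\varepsilon^{r+2}$. ∎

## Appendix C. Proof of Lemma 4.4

Scalar operators act componentwise on $\mathbb R^\mu$-valued functions.

*Step 1: Enforcing (4.3).* Let $\mathsf A=\sum_lC_l\otimes\Omega_l$. Then $\mathsf A=\mathsf AE_0$ and $\|\mathsf A\|\le\sum_l\|C_l\|$. Compute a rational $\tau>0$ with $\tau\|\mathsf A\|^2\le1$, and put

$$\Psi=E_0-\tau\mathsf A^*\mathsf A .$$

Then $0\preceq\Psi\preceq I$, and $\langle\Psi f,f\rangle=\|E_0f\|^2-\tau\|\mathsf Af\|^2$. Thus $\Psi f=f$ exactly when $f$ is a function of $X_0$ and $\mathsf Af=0$. For homogeneous $f$, Lemma 4.3 shows that the latter equation is (4.3).

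*Step 2: Enforcing degree two in $z$.* Recall that $\Gamma(R_1)=\mathrm{id}$ and $\Gamma(R_2)=\mathsf D_z$. The operator $\mathsf C=(\Omega_2-4\Omega_1)^2/25$ has norm at most one. A monomial in $x_1,\dots,x_k,y,z$ of total degree $n$ and of degree $m$ in $z$ is an eigenvector of $\mathsf C$, with eigenvalue

$$\delta^{2n}(2^m-4)^2/25\in[0,1].$$

This eigenvalue is zero exactly when $m=2$. For $n\le1$, it takes only the values $t_1=9/25$, $t_2=9\delta^2/25$ and $t_3=4\delta^2/25$. Define

$$\varphi(t)=(1-t)^\sigma\prod_{i=1}^3(1-t/t_i).$$

On $(0,t_3]$, all the factors lie in $[0,1)$. Choose the positive integer $\sigma$ so large that $|\varphi|<1$ also on $[t_3,1]$. This choice depends only on $\delta$, and hence only on $k$.

Put $\Xi=\varphi(\mathsf C)E_0$. Then $\|\Xi\|\le1$, and $\Xi$ vanishes in degrees $0$ and $1$. Since $\varphi(0)=1$, its homogeneous fixed points are exactly the homogeneous functions of $X_0$ with $\mathsf D_zf=4f$.

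*Step 3: Combining the two.* Put $\Phi=\Xi\Psi$. Expand this product, keeping terms with zero coefficients. This gives a sum over a list of closed words that depends only on $k$. Both factors preserve degrees and have norm at most one, so Parts 1 and 2 hold.

If $\Phi f=f$, then $\|f\|\le\|\Psi f\|\le\|f\|$. Since $0\preceq\Psi\preceq I$, this forces $\Psi f=f$, and then $\Xi f=f$. Conversely, a common fixed point of $\Psi$ and $\Xi$ is fixed by $\Phi$. Steps 1 and 2 now give Part 3. ∎
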